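# Optimal index estimation for single-index models with normal measurement and regression errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the index of a single-index model can be estimated when the covariates carry normal measurement error of known covariance and their distribution is unknown. The regression error is assumed to be independent of the covariates and normal, with unknown variance. The link is not flat and has Hölder smoothness $s\ge2$. The covariate vector is bounded, the index has a bounded density, and on a fixed ball the covariate density is bounded below and has smoothness $r\ge0$. Over such classes, with a sufficiently large Hölder radius, the minimax rate for the index is $(\log n)^{-(s+r+2)}$ up to powers of $\log\log n$. The lower bound needs only one mismeasured covariate. It shows what remains of the root-$n$ theory for SIMEX once the extrapolant is not assumed exact. The upper bound is about $(\log n)^2$ times smaller than any estimator can guarantee when the regression error is only known to have conditional mean zero. Its proof combines positivity of squared polynomials with the Ohsawa–Takegoshi extension theorem.

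*AMS Subject Classifications*: primary 62G05, 62G08; secondary 62G20, 41A17

## 1 Introduction

The single-index model is attractive because its direction can usually be estimated at the parametric rate, although its link is unspecified (Härdle, Hall and Ichimura, 1993). It is written as
$$Y=g(\beta^TX)+\varepsilon,\qquad \|\beta\|=1, \tag{1.1}$$
where $X\in\mathbb R^p$, the dimension $p\ge2$ is fixed, and both $g$ and $\beta$ are unknown. We suppose that $X$ is seen only through
$$W=X+U,\qquad U\sim N(0,\Sigma_u), \tag{1.2}$$
with $U$ independent of $(X,Y)$. The matrix $\Sigma_u\neq0$ is known and may be singular. The data are $n$ independent copies of $(W,Y)$.

Several methods are available when the distribution of $X$ is restricted. Carroll and Li (1992) recovered $\beta$ by applying least squares and sliced inverse regression to a linear adjustment of $W$, under a linearity condition on the design. Li and Yin (2007) proved that this adjustment preserves the dimension reduction space when $X$ is normal. Liang and Wang (2005) treated partially linear single-index models in which only the linear part is mismeasured.

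For the regression function itself, Fan and Truong (1993) showed that normal measurement error leads to logarithmic rates. Meister (2007) obtained powers of $\log\log n/\log n$ for deconvolving compactly supported densities. Jiang, Ma and Carroll (2018) reported error-free rates for a compactly supported covariate, under further conditions on their estimating equations. None of these results determines the optimal rate for $\beta$ under an unknown design.

Our starting point is the paper of Yang, Tong and Li (2016). They applied the SIMEX method of Cook and Stefanski (1994) to (1.1)–(1.2), and derived root-$n$ asymptotic normality without a model for $X$. Their Condition (C7) requires the extrapolant to be exact, which is a strong requirement for a unit vector. Indeed, a quadratic curve with five parameter values on the unit sphere has constant norm, and is therefore constant. With five or more grid points, an exact quadratic extrapolant thus means that the naive estimator was already consistent. This raises the question of what can be achieved without (C7).

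We answer it for independent normal regression errors, the error model used in their simulations. Under Conditions (A1)–(A3) below, with a sufficiently large constant $L$, the minimax risk $\mathcal R_n$ for $\beta$ satisfies
$$\frac{c}{(\log n)^{s+r+2}\log\log n}\le \mathcal R_n\le \frac{C(\log\log n)^{5s+r+5}}{(\log n)^{s+r+2}}. \tag{1.3}$$
Here $s\ge2$ and $r\ge0$ are the smoothness of the link and of the design density. Three features of (1.3) deserve mention.

First, no polynomial rate holds uniformly, even under the design, link and moment conditions of Yang, Tong and Li. Second, the index is much easier to estimate than the link, whose exponent cannot exceed $s$. Third, the distribution of $\varepsilon$ affects the rate itself. If only $E(\varepsilon|X)=0$ and a moment bound are assumed, the exponent cannot exceed $s+r$. For $s=2$ and a design density with no smoothness, normality raises the exponent from at most 2 to exactly 4. To our knowledge, neither bound in (1.3) was previously known.

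The additional 2 can be explained informally. The data determine the moments of $(X,g(\beta^TX))$ up to a degree $k\asymp\log n/\log\log n$. At this resolution, the graph of $g$ may look like a band of width $k^{-s}$. Polynomials of degree $k$, however, locate the edges of a band to a fraction $k^{-2}$ of its width. The main difficulty is to obtain this gain for every link, since the band need not follow a curve of low degree.

The proofs borrow several ideas. Moment matching is a standard route to lower bounds for normal mixtures; see Cai and Low (2011) and Wu and Yang (2020). Perturbing two nuisance functions so that their product moves the target appears in Robins et al. (2009). We take approximate roots of polynomials by the method of Demailly (1992). The closest result to that step is due to Białas-Cież and Pierzchała (2026), who proved that Markov's inequality on a compact set implies Hölder continuity of its Green function. We need an estimate at a single degree, with exponent $1/2$, and prove it directly. Our dimension count is in the spirit of Bombieri and Pila (1989) and Bos et al. (1995).

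Section 2 defines the estimator and states the results. Section 3 constructs the example behind the lower bound, and Section 4 concludes. The proofs are collected in the Appendix.

## 2 Main Results

### 2.1 Methodology

Write $\theta=(\beta,g,P_X,\sigma)$, where $P_X$ is the law of $X$ and $\sigma^2$ is the variance of $\varepsilon$. Let $\Theta$ be the set of all $\theta$ that satisfy Conditions (A1)–(A3) of Section 2.2. The sign of $\beta$ is not identified, so we use the loss
$$\|\beta-\tilde\beta\|_\pm=\min\{\|\beta-\tilde\beta\|,\|\beta+\tilde\beta\|\}.$$
The estimator is of minimum distance type and has two steps.

**(I) Transform step.** Put $Z=(W^T,Y)^T$. For $\zeta\in\mathbb C^{p+1}$ with $\max_j|\zeta_j|\le1$, define
$$M_n(\zeta)=\frac1n\sum_{i=1}^n e^{\zeta^TZ_i},\qquad M_\theta(\zeta)=E_\theta e^{\zeta^TZ}.$$
Let $\|\cdot\|_*$ be the supremum norm over these $\zeta$.

**(II) Fitting step.** Choose $\hat\theta\in\Theta$ such that
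$$\|M_n-M_{\hat\theta}\|_*\le\inf_{\theta\in\Theta}\|M_n-M_\theta\|_*+n^{-1}, \tag{2.1}$$
and let $\hat\beta$ be its index.

*Remark 1.* The set $\{M_\theta:\theta\in\Theta\}$ is separable. Taking the first member of a fixed dense sequence that satisfies (2.1) gives a measurable estimator. No bandwidth or extrapolant is involved.

### 2.2 Asymptotic properties

For $\nu>0$, the $C^\nu$ norm is the largest of the supremum norms of the derivatives up to order $\lceil\nu\rceil-1$ and the Hölder constants, with exponent $\nu-\lceil\nu\rceil+1$, of the derivatives of that order. The $C^0$ norm is the supremum norm of a measurable function. Fix $s\ge2$, $r\ge0$, $R>1$ and $L\ge1$, and let $\mathbb B$ be the unit ball of $\mathbb R^p$. We impose the following conditions.

- **(A1)** $\|X\|\le R$, and $\beta^TX$ has a density bounded by $L$. The restriction of $P_X$ to $\mathbb B$ has a density $f$ with $f\ge1/L$ and $\|f\|_{C^r(\mathbb B)}\le L$.
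- **(A2)** $\|g\|_{C^s[-R,R]}\le L$, and $|g'(t_0)|\ge1/L$ for some $t_0\in[-1/2,1/2]$.
- **(A3)** $X$, $U$ and $\varepsilon$ are independent, and $\varepsilon\sim N(0,\sigma^2)$ with $0\le\sigma\le L$.

*Remark 2.* Condition (A1) allows dependent covariates and an unknown support. For $r=0$ it does not require $f$ to be continuous. Condition (A2) excludes flat links, for which $\beta$ is not identified, but does not require monotonicity. The point $t_0$ and the variance $\sigma^2$ are unknown.

Constants $c,C>0$ may depend on $p,s,r,R,L$ and $\Sigma_u$, and may change from line to line. Our first result is a stability inequality.

**Theorem 1.** *There are $C$ and $\Delta_0>0$ with the following property. If $\theta,\tilde\theta\in\Theta$, $0<\Delta\le\Delta_0$ and $\|M_\theta-M_{\tilde\theta}\|_*\le\Delta$, then*
$$\|\beta-\tilde\beta\|_\pm\le C\,\frac{\{\log\log(1/\Delta)\}^{5s+r+5}}{\{\log(1/\Delta)\}^{s+r+2}}.$$

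By the Cauchy–Schwarz inequality, $\|M_\theta-M_{\tilde\theta}\|_*$ is at most a constant times the Hellinger distance between the two laws of $(W,Y)$. Theorem 1 therefore applies to any fit within $\Theta$ whose Hellinger error is polynomially small. For the estimator (2.1), it gives the following bound.

**Theorem 2.** *For all sufficiently large $n$,*
$$\sup_{\theta\in\Theta}E_\theta\|\hat\beta-\beta\|_\pm\le C\,\frac{(\log\log n)^{5s+r+5}}{(\log n)^{s+r+2}}.$$

The exponent cannot be increased.

**Theorem 3.** *There is $L_0=L_0(p,s,r,R)$ with the following property. Let $L\ge L_0$, and fix $\sigma\in(0,L]$ and $\Sigma_u\ne0$. Then, for some $c>0$ that may also depend on $\sigma$, and all sufficiently large $n$,*
$$\inf_{\check\beta}\sup_{\theta\in\Theta}E_\theta\|\check\beta-\beta\|_\pm\ge\frac{c}{(\log n)^{s+r+2}\log\log n},$$
*where the infimum is over all estimators. The bound persists when the supremum is restricted to models that have*

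1. *the given value of $\sigma$;*
2. *one known, infinitely differentiable link $g_n$, with $g_n'\ge1/2$;*
3. *an index density that is Lipschitz and bounded away from zero on its support, uniformly in $n$.*

These restricted models satisfy Conditions (C1), (C2) and (C4) of Yang, Tong and Li (2016), whose Conditions (C3) and (C5) concern only the kernel and the bandwidths. Theorem 3 does not contradict their limit theorem, which is pointwise and assumes (C7). It shows that no change of extrapolant, smoother or estimating equation gives a uniform polynomial rate under (C1)–(C5).

Two simpler lower bounds serve as benchmarks for Theorem 2.

**Proposition 1.** *Let $L$ and $n$ be sufficiently large.*

*(a) The minimax absolute error for $g(0)$ over $\Theta$ is at least $c(\log\log n/\log n)^s$.*

*(b) Replace (A3) by the conditions that $U$ is independent of $(X,Y)$, $E(\varepsilon|X)=0$ and $E(\varepsilon^4|X)\le L$. Then the minimax risk for $\beta$ is at least $c(\log\log n/\log n)^{s+r}$.*

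Part (b) shows that Theorem 2 cannot be derived from the conditional mean restriction alone.

## 3 A least favorable example

We construct two models whose indices differ but whose latent moments agree up to a high degree. After a rotation, we may assume that $\Sigma_u$ is diagonal with a positive first entry. Write $x_{-1}=(x_2,\ldots,x_p)$, and let $\langle\cdot\rangle$ denote the average over $u\in[0,2\pi]$. Set
$$K=\Big\lceil\frac{4\log n}{\log\log n}\Big\rceil,\qquad \kappa=\frac{R-1}5,\qquad \omega=\frac{(K+1)\pi}{\kappa}.$$

### 3.1 The base design

Fix a smooth radial probability density that is a positive constant on $\|x\|\le1+2\kappa$ and vanishes for $\|x\|\ge1+3\kappa$. Convolve it $K+1$ times, in the variable $x_1$, with the uniform density on $[-\pi/\omega,\pi/\omega]$, and call the result $b$.

The density $b$ is constant on $\|x\|\le1+\kappa$, vanishes for $\|x\|\ge1+4\kappa$, and is even in $x_2$. Each of its derivatives is bounded uniformly in $n$. Its Fourier transform in $x_1$ vanishes to order $K+1$ at every nonzero multiple of $\omega$, which is the classical property of B-splines. Hence
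$$\int x_1^i\,T(\omega x_1+u_0)\,b(x)\,dx_1=\langle T\rangle\int x_1^i\,b(x)\,dx_1,\qquad 0\le i\le K, \tag{3.1}$$
for every trigonometric polynomial $T$, every $u_0$ and every $x_{-1}$.

### 3.2 The two models

Put $q=\lceil r\rceil+1$, $d=\lceil(q+2)\log_2K\rceil$, $\gamma=1/(2K^2)$ and
$$\psi(u)=\cos\{(2d+1)u\}+\gamma\cos u.$$
For a small constant $c_0$, let
$$a=c_0(d\omega)^{-s},\qquad \tau=c_0\gamma d^{-3}(d\omega)^{-r},\qquad \delta=a\tau.$$
Lemma 4 in the Appendix provides a small function $\xi(z,u)$, odd in $z$, such that
$$\big\langle P(\psi+\tau z)\{1+\xi(z,\cdot)\}\big\rangle=\big\langle P(\psi-\tau z)\{1-\xi(z,\cdot)\}\big\rangle \tag{3.2}$$
for every polynomial $P$ of degree at most $K$. In words, a shift of $\psi$ can be hidden by reweighting its phase. The small second term in $\psi$ allows this reweighting to be smooth.

Define
$$t_\pm(x)=x_1\pm\delta x_2,\qquad G(t)=t+a\psi(\omega t),\qquad f_\pm(x)=b(x)\{1\pm\xi(x_2,\omega t_\pm(x))\}. \tag{3.3}$$
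The two indices and their common link are
$$\beta_\pm=\frac{(1,\pm\delta,0,\ldots,0)^T}{\sqrt{1+\delta^2}},\qquad g_n(t)=G\big(t\sqrt{1+\delta^2}\big).$$
With probability $1/2$, we draw $X$ from $f_\pm$. Otherwise, we set $X=(T_0,0,\ldots,0)^T$, where $T_0$ has density proportional to $(|t|-1)_+$ on $[-R,R]$. This second component is needed only for item 3 of Theorem 3.

## 4 Conclusion

Under Conditions (A1)–(A3), with $L$ large enough, the optimal exponent of $\log n$ for the index is $s+r+2$. The exponent is the same whether one covariate or all of them are mismeasured, and whether or not the regression variance is known.

Several questions remain. The two sides of (1.3) differ by a power of $\log\log n$. The upper bound uses $s\ge2$, and we have not determined the rate for rougher links or for independent regression errors of unknown shape. Finally, the estimator (2.1) serves to show attainability, and we make no claim about its computational cost or its behavior in small samples.

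## Appendix

Let $\mathcal P_k$ be the space of real polynomials in two variables of total degree at most $k$. For $z\in\mathbb C^2$, $|z|$ is the maximum norm, and distances in the plane refer to this norm. We write $\|P\|_S=\sup_S|P|$.

We use the following classical facts. Let $P\in\mathcal P_k$, and let $S$ be a real rectangle with sides parallel to the axes and of length at least $2h$. Markov's inequality gives $\|\partial^\alpha P\|_S\le(k^2/h)^{|\alpha|}\|P\|_S$, so Taylor's formula yields
$$|P(z+v)|\le e^{2k^2|v|/h}\|P\|_S,\qquad z\in S,\ v\in\mathbb C^2. \tag{A.1}$$
In any fixed dimension, a polynomial of degree $k\geq 1$ that is bounded by 1 on the cube with sides $[-1,1]$ has absolute coefficient sum at most $C^k$. If $S$ is a square with center $z_0$ and half-side $h$, this fact and expansion in Legendre polynomials give, respectively,
$$|P(z)|\le C^k(1+|z-z_0|/h)^k\|P\|_S\quad(z\in\mathbb C^2),\qquad \|P\|_S^2\le Ck^4h^{-2}\int_SP^2. \tag{A.2}$$
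Jackson's theorem states that a function with bounded $C^\nu(\mathbb R^p)$ norm is within $Ck^{-\nu}$, on a fixed cube, of a polynomial of degree $k$.

We also use the one-point case of the theorem of Ohsawa and Takegoshi (1987), in the form employed by Demailly (1992, Section 3).

**Extension theorem.** *Let $\Omega\subset\mathbb C^2$ be a bounded pseudoconvex domain, let $\varphi$ be plurisubharmonic on $\Omega$, and let $\varphi(z_0)>-\infty$. There is a holomorphic function $H$ on $\Omega$ with $H(z_0)=e^{\varphi(z_0)/2}$ and $\int_\Omega|H|^2e^{-\varphi}\le C_\Omega$, where $C_\Omega$ depends only on the diameter of $\Omega$.*

Lemmas 1–3 share the following setting. Take $\theta$, $\tilde\theta$ and $\Delta$ as in Theorem 1, labeled so that $\tilde\sigma\ge\sigma$. Put
$$k=\Big\lfloor\frac{\log(1/\Delta)}{8\log\log(1/\Delta)}\Big\rfloor,\qquad \ell=\lceil\log k\rceil.$$
Then $\Delta\le k^{-8k}$. By decreasing $\Delta_0$, we may assume that $k$ exceeds any given constant.

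Let $\mu$ be the law of $(X,g(\beta^TX))$. Let $\tilde\mu$ be the law of $(\tilde X,\tilde g(\tilde\beta^T\tilde X)+\varepsilon')$, where $\varepsilon'\sim N(0,\tilde\sigma^2-\sigma^2)$ is independent of $\tilde X$. The two observed laws are the convolutions of $\mu$ and $\tilde\mu$ with the same normal law. Dividing by its moment generating function and applying Cauchy's estimate, we obtain
$$\Big|\int z^\alpha\,d(\mu-\tilde\mu)\Big|\le C\alpha!\,\Delta\le k^{-4k},\qquad |\alpha|\le3k. \tag{A.3}$$

Put $\rho=1/(100L^2)$, $I=[t_0-\rho,t_0+\rho]$ and $J=[t_0-2\rho,t_0+2\rho]$. By (A2), $|g'|\ge1/(2L)$ on $J$. Define
$$\mathcal D=\{(t,y):|t|\le R,\ |t-t_0|\ge\rho,\ |y|\le L\},\qquad \mathcal E=\mathcal D\cup\{(t,g(t)):t\in I\}.$$
Thus $\mathcal E$ consists of two rectangles joined by an arc, and it contains the whole graph of $g$. For $P\in\mathcal P_k$, write
$$\mathcal I(P)=\int_JP(t,g(t))^2dt,\qquad \mathcal S(P)=\mathcal I(P)+\|P\|_{\mathcal D}^2,\qquad F_P(x,y)=P(\beta^Tx,y).$$

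**Lemma 1.** *Let $P\in\mathcal P_k$.*

*(a) We have $\int F_P^2\,d(\mu+\tilde\mu)\le C\mathcal S(P)$. Moreover, for fixed $\nu>0$ and $u\in C^\nu(\mathbb R^p)$,*
$$\Big|\int u(x)F_P^2\,d(\mu-\tilde\mu)\Big|\le Ck^{-\nu}\|u\|_{C^\nu}\,\mathcal S(P).$$

*(b) If $r>0$ and $\phi\in C^r(\mathbb R^p)$ is supported in $\frac34\mathbb B$, then*
$$\Big|\int\frac\phi fF_P^2\,d\mu-\int\frac\phi{\tilde f}F_P^2\,d\tilde\mu\Big|\le Ck^{-r}\|\phi\|_{C^r}\,\mathcal S(P).$$

**Proof:** (a) The index density is bounded, and the graph of $g$ outside $J$ lies in $\mathcal D$. Hence $\int F_P^2d\mu\le C\mathcal S(P)$. By (A.2), the absolute coefficient sum of $F_P^2$ is at most $C^k\|P\|_{\mathcal D}^2$. So (A.3) gives the same bound under $\tilde\mu$.

Suppose that $\|u\|_{C^\nu}=1$, and let $u_k$ be its Jackson polynomial on $[-R,R]^p$. Replacing $u$ by $u_k$ costs at most $Ck^{-\nu}\mathcal S(P)$. The polynomial $u_kF_P^2$ has degree at most $3k$. By (A.3), its integral against $\mu-\tilde\mu$ is at most $C^kk^{-4k}\|P\|_{\mathcal D}^2$ in absolute value.

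(b) Expand the exponential to degree $k-1$ and use (A.3). This shows that the characteristic functions of $X$ and $\tilde X$ differ by at most $Ce^{-k}$ on the ball of radius $k'=k/(e^2R)$.

Take a Schwartz kernel whose Fourier transform equals 1 near zero and vanishes outside $\mathbb B$, and rescale it to bandwidth $1/k'$. Its convolutions with $P_X$ and $P_{\tilde X}$ differ by at most $Ck^pe^{-k}$. The kernel has vanishing moments and decays rapidly, so on $\frac34\mathbb B$ these convolutions are within $Ck^{-r}$ of $f$ and $\tilde f$. Therefore $|f-\tilde f|\le Ck^{-r}$ on $\frac34\mathbb B$. Replace $\phi/f$ by $\phi/\tilde f$ in the first integral, and apply (a) with $u=\phi/\tilde f$. $\square$

The next lemma shows that an angle between the two indices prevents polynomials from distinguishing $\mathcal E$ from a neighborhood of it. Define
$$\vartheta=\{1-(\beta^T\tilde\beta)^2\}^{1/2},\qquad h_*=\min\{k^r\vartheta/10,\ k^{-2}\},\qquad \eta=h_*/(3L).$$

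**Lemma 2.** *Suppose that $\eta\ge k^{-s-2}$, and put $A=s+r+5$. Then*
$$|P(z)|\le k^A\|P\|_{\mathcal E}\quad\text{for all }P\in\mathcal P_k\text{ and }z\in\mathbb R^2\text{ with }\operatorname{dist}(z,\mathcal E)\le\eta. \tag{A.4}$$

**Proof:** Write $P_h(t,y)=P(t+h,y)$ and $N(P)=\mathcal I(P)+k^r\|P\|_{\mathcal D}^2$. We first prove that
$$N(P_h)\le(1+Ck^{-r})N(P),\qquad |h|\le k^{-r}h_*. \tag{A.5}$$
For such $h$, (A.1) gives $\|P_h\|^2_{\mathcal D}\le(1+Ck^{-r})\|P\|^2_{\mathcal D}$. It remains to control $\mathcal I(P_h)$.

The vector $v=h(\beta-\tilde\beta\tilde\beta^T\beta)/\vartheta^2$ satisfies $\tilde\beta^Tv=0$, $\beta^Tv=h$ and $\|v\|\le1/10$. Choose a smooth function $w$ with $0\le w\le1$, equal to 1 on $J$ and vanishing for $|t-t_0|\ge3\rho$. Choose a smooth probability density $w_1$ on $\beta^\perp$, supported in the ball of radius $1/10$. Set
$$\phi(x)=w(\beta^Tx)\,w_1(x-\beta\beta^Tx),\qquad \phi_v(x)=\phi(x-v).$$
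Both functions are supported in $\frac34\mathbb B$, and their derivatives can be bounded independently of the models. Since $\tilde\beta^Tv=0$, the substitution $x\mapsto x+v$ gives the exact identity
$$\int\frac\phi{\tilde f}F_{P_h}^2\,d\tilde\mu=\int\frac{\phi_v}{\tilde f}F_P^2\,d\tilde\mu. \tag{A.6}$$
Under $\mu$, we have
$$\mathcal I(P_h)\le\int\frac\phi fF_{P_h}^2\,d\mu,\qquad \int\frac{\phi_v}fF_P^2\,d\mu=\int w(t-h)P(t,g(t))^2dt\le\mathcal S(P). \tag{A.7}$$

Let $r>0$. Applying Lemma 1(b) to both sides of (A.6) and using (A.7), we get
$$\mathcal I(P_h)\le\mathcal I(P)+\|P\|_{\mathcal D}^2+Ck^{-r}\{\mathcal S(P)+\mathcal S(P_h)\}.$$
Since $\mathcal S\le N$ and $\|P\|_{\mathcal D}^2\le k^{-r}N(P)$, it follows that
$$N(P_h)\le(1+Ck^{-r})N(P)+Ck^{-r}N(P_h).$$
This proves (A.5) for large $k$.

Let $r=0$. We use $1/L\le f,\tilde f\le L$, Lemma 1(a) with $\nu=1$, and (A.6):
$$\mathcal I(P_h)\le L\int\phi F_{P_h}^2d\mu\le L^2\int\frac{\phi_v}{\tilde f}F_P^2d\tilde\mu+\frac Ck\mathcal S(P_h)\le C\mathcal S(P)+\frac Ck\mathcal S(P_h).$$
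Again (A.5) follows.

The space $\mathcal P_k$ is invariant under translation, so (A.5) can be applied $\lceil k^r\rceil$ times. This gives $N(P_h)\le CN(P)$ for $|h|\le h_*$. If $\|P\|_{\mathcal E}\le1$, then $N(P)\le2k^r$, and hence
$$\int_{-h_*}^{h_*}\int_JP(t+h,g(t))^2\,dt\,dh\le Ck^r.$$
On this domain, the map $(t,h)\mapsto(t+h,g(t))$ is injective, with absolute Jacobian at most $L$. Because $|g'|\ge1/(2L)$ on $J$ and $(2L+1)\eta\le h_*\le\rho$, its image contains the square of half-side $\eta$ centered at $(t,g(t))$, for every $t\in I$. On each such square, (A.2) gives
$$P^2\le Ck^{4+r}\eta^{-2}\le k^{2A}.$$
Within distance $\eta\le k^{-2}$ of $\mathcal D$, (A.1) gives $|P|\le C$. $\square$

The following lemma is the core of the upper bound. It concerns only the geometry of $\mathcal E$.

**Lemma 3.** *Suppose that (A.4) holds with a fixed $A$ and some $\eta\in[k^{-s-2},k^{-2}]$. Then $\eta\le C\ell^{4s+3}k^{-s-2}$.*

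**Proof:** Put $\lambda(z)=1+\operatorname{dist}(z,\mathcal E)/\eta$ and $R_1=R+2L$. Since $\mathcal E$ contains a square of fixed size, (A.2) gives
$$|P(z)|\le C^j(1+|z|)^j\|P\|_{\mathcal E},\qquad P\in\mathcal P_j,\ z\in\mathbb C^2. \tag{A.8}$$

**Step 1. Polynomials of lower degree.** Let $1\le j\le k$, let $Q\in\mathcal P_j$ with $\|Q\|_{\mathcal E}\le1$, and put $m=\lfloor k/j\rfloor$. Apply (A.4) to $T_m(Q)$, where $T_m$ is the Chebyshev polynomial. If $\operatorname{dist}(z,\mathcal E)\le\eta$ and $|Q(z)|=\cosh u$ with $u>0$, then $\cosh(mu)\le k^A$. Therefore
$$\log|Q(z)|\le u^2/2\le C(j\ell/k)^2.$$
Thus a real translation of length at most $\eta$ multiplies the norm $\|\cdot\|_{\mathcal E}$ on $\mathcal P_j$ by at most $\exp\{C(j\ell/k)^2\}$. Composing such translations, we obtain
$$|Q(z)|\le\|Q\|_{\mathcal E}\exp\{C(j\ell/k)^2\lambda(z)\},\qquad Q\in\mathcal P_j,\ z\in\mathbb R^2. \tag{A.9}$$

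**Step 2. Square-root growth.** We claim that, for $P\in\mathcal P_k$ with $\|P\|_{\mathcal E}\le1$,
$$\log|P(z_0)|\le C\ell^{3/2}\lambda(z_0)^{1/2},\qquad z_0\in\mathbb R^2,\ |z_0|\le R_1. \tag{A.10}$$
Now put $m=\{\ell\lambda(z_0)\}^{1/2}$, which need not be an integer. If $m>k$, the claim follows from (A.8). Suppose that $m\le k$. We construct a polynomial of degree $O(k/m)$ that behaves like $P^{1/m}$.

Apply the extension theorem on $\Omega=\{|z|<4R_1\}$, with the plurisubharmonic weight $\varphi=m^{-1}\log(1+|P|^2)$. The resulting function $H$ is real at $z_0$, and $H(z_0)\ge|P(z_0)|^{1/m}$. On a polydisc of radius $h$ about $z$ that lies in $\Omega$, the sub-mean inequality gives
$$|H(z)|^2\le Ch^{-4}\sup_{|z'-z|\le h}e^{\varphi(z')}.$$
We use this with two radii.

- Taking $h=1$ and using (A.8), we get $|H|\le e^{C_1k/m}$ on $\{|z|\le3R_1\}$.
- Taking $h=\eta/k^2$ and $z\in\mathcal E$, we have $|P(z')|\le e^2k^A$ by (A.4) and (A.1). Since $\eta\ge k^{-s-2}$ and $m\ge1$, this gives $\|H\|_{\mathcal E}\le k^C$.

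Expand $H$ in homogeneous polynomials about the origin. On $\{|z|\le R_1\}$, the term of degree $i$ is at most $3^{-i}e^{C_1k/m}$ in modulus. Truncation at degree $j=\lceil C_1k/m\rceil$ therefore causes an error of at most 1 on that set. Since $m\ge\ell^{1/2}$, we have $j\le k$ for large $k$.

Taking real parts of the coefficients gives $Q\in\mathcal P_j$ with
$$\|Q\|_{\mathcal E}\le k^C+1,\qquad Q(z_0)\ge|P(z_0)|^{1/m}-1.$$
Our choice of $m$ ensures that $(j\ell/k)^2\lambda(z_0)\le C\ell$. So (A.9) yields $|P(z_0)|^{1/m}\le e^{C\ell}$, which is (A.10).

**Step 3. Derivatives along the graph.** Put $k_1=\lfloor k/\ell\rfloor$ and $w_*=(\eta k_1^2/\ell)^{1/s}$. Then $w_*\le\ell^{-3/s}\le1/4$ for large $k$. We claim that
$$\Big|\frac d{dt}P(t,g(t))\Big|\le\frac{Ck}{w_*}\|P\|_{\mathcal E},\qquad P\in\mathcal P_{k_1},\ t\in I. \tag{A.11}$$
Normalize so that $\|P\|_{\mathcal E}=1$. To the polynomial $P^\ell\in\mathcal P_k$, apply (A.4) within distance $\eta$ of $\mathcal E$, and (A.10) elsewhere. For real $z$ with $|z|\le R_1$, this gives
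$$\log|P(z)|\le C+C\{\ell\operatorname{dist}(z,\mathcal E)/\eta\}^{1/2}.$$

Let $g_t(w)$ be the Taylor polynomial of $g(t+w)$ of degree $\lceil s\rceil-1\ge1$, and put $\Pi(w)=P(t+w,g_t(w))$. The derivative in (A.11) equals $\Pi'(0)$. For real $|w|\le w_*$, the point $(t+w,g_t(w))$ is within $L|w|^s$ of $\mathcal E$. Since $s\ge2$,
$$\log|\Pi(w)|\le C+Ck_1(|w|/w_*)^{s/2}\le C+Ck_1|w|/w_*.$$
For $|w|\ge w_*$, (A.8) gives $\log|\Pi(w)|\le Ck_1\log(2+|w|)$. Together, these bounds show that
$$\log|\Pi(w)|\le C+Ck_1\log(1+|w|/w_*),\qquad w\in\mathbb R.$$

In each half-plane, the log-modulus of a polynomial is bounded by its Poisson integral. That is, $\log|\Pi(x+iy)|\le E\log|\Pi(x+yV)|$, where $V$ is standard Cauchy. For $|x+iy|\le w_*/k$, it follows that
$$\log|\Pi(x+iy)|\le C+Ck_1E\log\Big(1+\frac{1+|V|}k\Big)\le C+\frac{Ck_1\ell}k\le C.$$
Cauchy's estimate on this disc proves (A.11).

**Step 4. A polynomial with many zeros on the graph.** Let $k_0=\lfloor c_1k_1/\ell\rfloor$ for a small constant $c_1$. Since $\dim\mathcal P_{k_0}>k_0^2/2$, some nonzero $P_0\in\mathcal P_{k_0}$ vanishes at $(t,g(t))$ for $\lfloor k_0^2/2\rfloor$ equally spaced values of $t$ spanning $I$. Set
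$$P(t,y)=P_0(t,y)\chi(t),\qquad \chi(t)=\Big\{1-\frac{(t-t_0)^2}{4R^2}\Big\}^{\lfloor k_1/4\rfloor}.$$
Then $P\in\mathcal P_{k_1}$ and $\|P\|_{\mathcal E}>0$.

Let $S$ be the square of half-side $\eta$ centered at $(t_0,g(t_0))$. We have $\chi\ge1/2$ on $S$, and $0\le\chi\le e^{-c_2k_1}$ on $\mathcal D$, where $c_2>0$ does not depend on $c_1$. By (A.2) and (A.4),
$$\|P\|_{\mathcal D}\le e^{-c_2k_1}(C/\eta)^{k_0}\|P_0\|_S\le2k^Ae^{-c_2k_1}(C/\eta)^{k_0}\|P\|_{\mathcal E}.$$
Because $\log(C/\eta)\le C\ell$, a sufficiently small $c_1$ makes the right side at most $\frac12\|P\|_{\mathcal E}$ for large $k$.

Hence $|P|$ attains its maximum over $\mathcal E$ on the arc, at a value of $t$ within $C/k_0^2$ of a zero. By (A.11), $1\le Ck/(w_*k_0^2)$. Since $k_0\asymp k/\ell^2$, this gives $w_*\le C\ell^4/k$. Finally,
$$\eta=\ell w_*^s/k_1^2\le C\ell^{4s+3}k^{-s-2}.\qquad\square$$

**Proof of Theorem 1:** If $\eta\ge k^{-s-2}$, Lemmas 2 and 3 apply. So in all cases $h_*\le C\ell^{4s+3}k^{-s-2}$. For large $k$, this is smaller than $k^{-2}$, and therefore $h_*=k^r\vartheta/10$. Thus
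$$\|\beta-\tilde\beta\|_\pm\le\sqrt2\,\vartheta\le C\ell^{4s+3}k^{-s-r-2}.$$
Substituting the value of $k$ gives the result. $\square$

**Proof of Theorem 2:** We have $|Z^\alpha|/\alpha!\le2^{-|\alpha|}\exp(2\sum_j|Z_j|)$, and the exponential has a uniformly bounded second moment over $\Theta$. Expanding $M_n-M_\theta$ in a power series, we obtain
$$E_\theta\|M_n-M_\theta\|_*\le n^{-1/2}\sum_\alpha\frac{(E_\theta Z^{2\alpha})^{1/2}}{\alpha!}\le Cn^{-1/2}.$$
By (2.1), $\|M_{\hat\theta}-M_\theta\|_*\le2\|M_n-M_\theta\|_*+n^{-1}$. This exceeds $n^{-1/4}$ with probability at most $Cn^{-1/4}$. The loss is bounded, so Theorem 1 with $\Delta=n^{-1/4}$ completes the proof. $\square$

We turn to the lower bounds, with the notation of Section 3.

**Lemma 4.** *If $0<\tau\le\gamma/(2Rd^2)$, there is a function $\xi(z,u)$ that is an odd polynomial in $z$ and a trigonometric polynomial in $u$, that satisfies (3.2), and for which*
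$$|\partial_z^l\partial_u^i\xi(z,u)|\le C\tau\gamma^{-1}d^{3+i},\qquad |z|\le R,\quad 0\le i,l\le q.$$
*The constant depends only on $q$ and $R$.*

**Proof:** We begin with a representation fact. Let $\mathcal V$ be a space of real trigonometric polynomials of degree at most $N$. Let $\Lambda$ be a linear functional on $\mathcal V$ with $|\Lambda(T)|\le B\|T\|_\infty$. Its representer $h\in\mathcal V$, defined by $\Lambda(T)=\langle Th\rangle$, satisfies
$$\|h\|_\infty^2\le(2N+1)\langle h^2\rangle\le(2N+1)B\|h\|_\infty.$$
By Bernstein's inequality,
$$\|h^{(i)}\|_\infty\le N^i(2N+1)B. \tag{A.12}$$

Fix $1\le j\le K$. Take $\mathcal V=\{Q(\cos u):\deg Q\le d\}$ and the functional $Q(\cos u)\mapsto\langle Q^{(j)}(\cos u)\rangle$. Markov's inequality allows $B=d^{2j}$. Call the representer $h_j^*$.

Let $P$ be a univariate polynomial of degree at most $K$, and put $m=2d+1$. Since $\psi(0)=1+\gamma$ and $\psi(\pi)=-1-\gamma$, we have
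$$\|P\|:=\|P\|_{[-1,1]}\le\|P(\psi)\|_\infty.$$
Markov's inequality gives $\gamma^i\|P^{(i)}\|\le2^{-i}\|P\|$. By Taylor's formula,
$$P(\psi(u))=\sum_{i\ge0}\frac{\gamma^iP^{(i)}(\cos mu)}{i!}\cos^iu,\qquad \gamma^jP^{(j)}(\psi(u))=\sum_{i\ge j}\frac{\gamma^iP^{(i)}(\cos mu)}{(i-j)!}\cos^{i-j}u.$$
In each sum, the terms with $i>d$ contribute at most $2^{-d}\|P\|$.

Define $Q(y)=\sum_{i\le d}\gamma^i\langle P^{(i)}(\cos u)\rangle y^i/i!$. If $T$ is a trigonometric polynomial of degree less than $m$, then
$$\langle P^{(i)}(\cos mu)T\rangle=\langle P^{(i)}(\cos u)\rangle\langle T\rangle.$$
Consider the terms with $i\le d$. In the first sum, after multiplication by $h_j^*$, they average to $\langle Q(\cos u)h_j^*\rangle$. In the second sum, they average to $\langle Q^{(j)}(\cos u)\rangle$. These two numbers are equal by the definition of $h_j^*$. Hence
$$\big|\gamma^j\langle P^{(j)}(\psi)\rangle-\langle P(\psi)h_j^*\rangle\big|\le C2^{-d}d^{2j+1}\|P(\psi)\|_\infty.$$

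The expression inside the absolute value is a linear functional on $\{P(\psi):\deg P\le K\}$, a space of trigonometric polynomials of degree at most $mK$. Let $h_j^{**}$ be its representer. By (A.12) and $2^{-d}\le K^{-q-2}$, its derivatives of order at most $q$ are bounded by
$$C(mK)^{q+1}2^{-d}d^{2j+1}\le Cd^{2j+1}.$$
Thus $h_j=\gamma^{-j}(h_j^*+h_j^{**})$ satisfies
$$\langle P(\psi)h_j\rangle=\langle P^{(j)}(\psi)\rangle,\qquad \|h_j^{(i)}\|_\infty\le Cd^{1+i}(d^2/\gamma)^j\quad(0\le i\le q), \tag{A.13}$$
with $C$ independent of $j$.

Write $\tanh x=\sum_j\alpha_jx^j$. The coefficients are bounded and vanish for even $j$. Define
$$\xi(z,u)=-\sum_{j=1}^K\alpha_j(\tau z)^jh_j(u).$$
The derivative bounds follow from (A.13) by summing $j^q(R\tau d^2/\gamma)^j$ over $j\ge1$.

Let $\partial$ denote differentiation on polynomials of degree at most $K$. By (A.13),
$$\langle P(\psi)\,\xi(z,\cdot)\rangle=-\big\langle\{\tanh(\tau z\partial)P\}(\psi)\big\rangle.$$
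Replacing $P$ by $2\cosh(\tau z\partial)P=P(\cdot+\tau z)+P(\cdot-\tau z)$, we get
$$\big\langle\{P(\psi+\tau z)+P(\psi-\tau z)\}\,\xi(z,\cdot)\big\rangle=-\big\langle P(\psi+\tau z)-P(\psi-\tau z)\big\rangle.$$
This is (3.2). $\square$

**Lemma 5.** *Suppose that two probability laws on a fixed bounded subset of $\mathbb R^2$ have the same moments up to total degree $K$. After convolution with a fixed nondegenerate normal law, their total variation distance is at most $(C/K)^{K/2}$.*

**Proof:** This is the usual moment comparison argument. After a linear change of variables, the normal law is standard, with density $\varphi_0$. We have $\varphi_0(z-u)=\varphi_0(z)\sum_\alpha u^\alpha H_\alpha(z)/\alpha!$, where the Hermite polynomials satisfy $\int|H_\alpha|\varphi_0\le\sqrt{\alpha!}$. The terms with $|\alpha|\le K$ cancel. The distance is therefore at most $\sum_{|\alpha|>K}C^{|\alpha|}/\sqrt{\alpha!}$, and the claim follows from $\alpha!\ge2^{-|\alpha|}|\alpha|!$. $\square$

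**Proof of Theorem 3:** We use the two models of Section 3.

*Membership in $\Theta$.* By Lemma 4, the derivatives of order $i\le q$ of $x\mapsto\xi(x_2,\omega t_\pm(x))$ are bounded on $\|x\|\le R$ by $Cc_0(d\omega)^{i-r}$. For small $c_0$, this function is at most $1/2$ in absolute value, and interpolation shows that its $C^r$ norm is bounded. Taking $P=1$ in (3.2) gives $\langle\xi(z,\cdot)\rangle=0$. So, by (3.1), $f_+$ and $f_-$ are probability densities with the same marginal in $x_{-1}$. Both are bounded below on $\mathbb B$.

Similarly, the $i$th derivative of $a\psi(\omega t)$ is $O\{c_0(d\omega)^{i-s}\}$. Hence $g_n$ has bounded $C^s$ norm, and $g_n'\ge1/2$ for large $n$.

Since $b$ is even and $\xi$ is odd in $x_2$, the density of $t_\pm(X)$ under $f_\pm$ equals
$$\int b(t\mp\delta x_2,x_{-1})\,dx_{-1}\pm\int\{b(t\mp\delta x_2,x_{-1})-b(t,x_{-1})\}\,\xi(x_2,\omega t)\,dx_{-1}.$$
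Its derivative is $O(1+\delta d\omega)=O(1)$. It is supported in $[-R,R]$, and it is bounded below on $|t|\le1+\kappa/2$ because $f_\pm\ge b/2$. The density of $T_0$ is Lipschitz on $[-R,R]$ and bounded below on the rest of that interval. This proves item 3. Both models therefore lie in $\Theta$ when $L\ge L_0$.

*Equality of moments.* Observe that
$$G(t_\pm(x))-x_1=a\{\psi(\omega t_\pm(x))\pm\tau x_2\}.$$
For $i\le K$ and $\deg P\le K$, (3.1) gives
$$\int x_1^i\,P\Big(\frac{G(t_\pm(x))-x_1}a\Big)f_\pm(x)\,dx_1=\big\langle P(\psi\pm\tau x_2)\{1\pm\xi(x_2,\cdot)\}\big\rangle\int x_1^i\,b(x)\,dx_1.$$
By (3.2), the right side does not depend on the sign. Thus, under $f_+$ and $f_-$, the conditional laws of $(X_1,g_n(\beta_\pm^TX))$ given $X_{-1}$ have the same moments up to total degree $K$.

*Testing.* Apply Lemma 5 conditionally on $X_{-1}$, with noise $(U_1,\varepsilon)$. The second mixture component has the same law in both models, since $t_+=t_-$ on the first coordinate axis. Hence the two laws of $(W_1,X_{-1},Y)$ are within
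$$(C/K)^{K/2}=n^{-2+o(1)}$$
in total variation. Adding the independent noise $U_{-1}$ cannot increase this distance. The two laws of the whole sample are therefore within $n^{-1+o(1)}$.

Le Cam's two-point inequality bounds the minimax risk below by $c\|\beta_+-\beta_-\|_\pm\ge c\delta$. Finally, $d\asymp\log\log n$ and $dK\asymp\log n$, so
$$\delta\asymp d^{-1}(dK)^{-s-r-2}\asymp\frac1{(\log n)^{s+r+2}\log\log n}.\qquad\square$$

**Proof of Proposition 1:** (a) Take the design density $b$, $\beta=(1,0,\ldots,0)^T$, $\sigma=1$ and $g_\pm(t)=t\pm c_0\omega^{-s}\cos\omega t$. For every polynomial $P$, we have $\langle P(\cos u)\rangle=\langle P(-\cos u)\rangle$. By (3.1), the conditional moments of $(X_1,g_\pm(X_1))$ given $X_{-1}$ agree up to degree $K$. The testing argument above applies, and $|g_+(0)-g_-(0)|\asymp K^{-s}$.

(b) In (3.3), take instead
$$\psi(u)=\cos u,\qquad \xi(z,u)=-2\tau z\cos u,\qquad a=c_0\omega^{-s},\qquad \tau=c_0\omega^{-r},$$
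with $\delta=a\tau$, and draw $X$ from $f_\pm$. Conditions (A1) and (A2) are checked as before. Direct calculation shows that (3.2) holds for $\deg P\le1$.

Let $V\in\{-R-1,R+1\}$ have conditional mean $G(t_\pm(X))$ given $X$, and let $Y$ be $V$ plus an independent standard normal variable. Every power of $V$ is either a constant or a multiple of $V$. Hence the conditional moments of $(X_1,V)$ given $X_{-1}$ agree up to degree $K$. The testing argument gives a lower bound of order $\delta\asymp K^{-s-r}$. $\square$
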